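# Optimal Rates of Aggregation for Arbitrary Sets of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider aggregation of $M$ functions in random design regression, with weights in an arbitrary set $H\subset\mathbf R^M$. For every $H$ containing the $M$ unit vectors, the optimal rate over sub-Gaussian dictionaries is shown to be one Gaussian functional of $H$, up to constants that do not depend on $H$. No convexity, symmetry or boundedness of $H$ is required. If $H$ is permutation invariant, the rate has a closed form and is also optimal for bounded dictionaries. The model selection, convex and linear rates are three values of this formula. For general $H$, boundedness of the dictionary lowers the rate by a factor of order at most $\sqrt{\log M}$, and this factor can occur.

## 1 Introduction

Suppose that we observe a sample $D_n$ of pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

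The $X_i$ are i.i.d. random vectors with law $P^X$, and the errors are independent of them. Let $\|\cdot\|$ be the norm of $L_2(P^X)$, and let $R(T_n,f)=\mathbf E\|T_n-f\|^2$ be the risk of an estimator $T_n$. Given a *dictionary* of functions $f_1,\dots,f_M$, $M\ge2$, put $f_\lambda=\sum_j\lambda_jf_j$. We use the classes

$$\mathcal F_0=\{g:\|g\|_\infty\le L\}\ \subset\ \mathcal F_1=\Big\{g:\int \exp(g^2/L^2)\,dP^X\le e\Big\}.$$

**Problem (H).** For a nonempty set $H\subset\mathbf R^M$ and $\mathcal F'=\mathcal F_0$ or $\mathcal F_1$, find the order of

$$\Delta_n(H,\mathcal F')=\sup_{f_1,\dots,f_M\in\mathcal F'}\ \inf_{T_n}\ \sup_{f\in\mathcal F_0}\Big[R(T_n,f)-\inf_{\lambda\in H}\|f_\lambda-f\|^2\Big].$$

This order is the optimal rate of aggregation in the sense of Tsybakov (2003). He defined it for a general index set and computed it for the three sets considered by Nemirovski (2000): the unit vectors $\{e_1,\dots,e_M\}$, the simplex and $\mathbf R^M$.

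Further sets have been treated one family at a time. They include sparse and sparse convex weights (Bunea, Tsybakov and Wegkamp (2007), Lounici (2007), Rigollet and Tsybakov (2011), Rakhlin, Sridharan and Tsybakov (2017)) and $\ell_q$-balls with $q\le1$ (Wang, Paterlini, Gao and Yang (2014)). Other work refines the procedures for the original sets (Lecué and Rigollet (2014), Mourtada, Vaškevičius and Zhivotovskiy (2021), Høgsgaard, Rebeschini and Wegel (2026)).

The closest general result is due to Liang, Rakhlin and Sridharan (2015). They bound the excess risk by the *offset complexity* of an enlarged class, under boundedness or a lower isometry condition. Their lower bound concerns estimators in a prescribed class and is a difference of two complexities, so it need not match. For a fixed convex class and a well-specified Gaussian model, the minimax risk is given by local entropy (Neykov (2023)), and it can be smaller than the rate given by local Gaussian width (Chatterjee (2014)). To our knowledge, no matching bounds were available for general $H$.

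We show that offset complexity gives the exact order once it is maximized over the dictionary. With $\psi_n$ and $\psi_n^{\rm sym}$ as in Definition 1 below, the following holds for every $H\supset\{e_1,\dots,e_M\}$.

- $\Delta_n(H,\mathcal F_1)\asymp\psi_n(H)$ (Corollary 1).
- If $H$ is permutation invariant, then $\Delta_n(H,\mathcal F_0)\asymp\psi_n(H)\asymp\psi^{\rm sym}_n(H)$ (Corollary 2).
- In general $c\,\psi_n(H)/\sqrt{\log M}\le\Delta_n(H,\mathcal F_0)\le C\psi_n(H)$, and neither side can be improved (Corollaries 1 and 2, Theorem 5).

The condition on $H$ says that the aggregate must compete with each $f_j$. The first two statements hold without it whenever the rate exceeds a constant times $(\log M)/n$. We do not determine the rate below that level. Our aggregate uses $L$, but neither $P^X$ nor the noise level. No claim is made about its computational cost.

## 2 The general rate and lower bounds

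Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the Euclidean norm and scalar product. For $U\subset\mathbf R^N$ and a standard Gaussian vector $Z$, put

$$\gamma(U)=\mathbf E\sup_{v\in U}\big(\langle Z,v\rangle-|v|^2\big).$$

Let $v_1^*\ge\dots\ge v_M^*$ be the ordered absolute values of the coordinates of $v\in\mathbf R^M$. Write $\mathbf 1=(1,\dots,1)$ and $\ell_j=\log(eM/j)$.

**Definition 1.** *Let $\Gamma_n(H)$ be the supremum of $\gamma(A(H-\mu))$ over all $\mu\in H$ and all matrices $A$ with $M$ columns, each of norm at most $\sqrt n$. Set*

$$\psi_n(H)=\min\{1,\ \Gamma_n(H)/n\},$$

$$\psi_n^{\rm sym}(H)=\min\Big\{1,\ \sup_{\lambda\in H}\inf_{m\in\mathbf R}\rho(\lambda-m\mathbf 1)\Big\},\qquad \rho(v)=\sum_{j=1}^M\min\Big\{\frac{\ell_j}n,\ v_j^*\sqrt{\frac{\ell_j}n}\Big\}.$$

The function $\rho$ is a capped version of the Slope norm (see Bellec, Lecué and Tsybakov (2018)). It satisfies

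$$\rho(v+w)\le2\rho(v)+2\rho(w),\qquad \rho(v)\le 2M/n, \tag{2}$$

because $(v+w)^*_{2j-1}\le v_j^*+w_j^*$ and $\sum_{j\le k}\ell_j\le2k\ell_k$. For $0\in U$ and $t\ge1$ we have

$$\gamma(tU)\le t\gamma(U),\qquad\gamma(U)\le\tfrac14\dim\operatorname{span}U,\qquad\gamma(U)\le\tfrac12\log\operatorname{card}U. \tag{3}$$

These follow respectively from $t^2\ge t$, from maximizing over the span, and from $\mathbf E\exp(2\langle Z,v\rangle-2|v|^2)=1$.

We write $\mathcal K$ for the Kullback divergence and use the Donsker–Varadhan inequality $\mathbf E_PF\le\mathcal K(P,\pi)+\log\mathbf E_\pi e^F$. The assumptions are those of Tsybakov (2003).

**(A1)** The $\xi_i$ are independent with law $\mathcal N(0,\sigma^2)$, $\sigma>0$.

**(A2)** On some cube $S$, the law $P^X$ has a Lebesgue density bounded away from zero and infinity.

**(A3)** $\log M\le c_0n$.

Constants $c,C,C_i$ and those implicit in $\asymp$ depend only on $\sigma,L,c_0$ and the quantities in (A2). They never depend on $n$, $M$ or $H$. Theorem 1 of Tsybakov (2003) states that $\Delta_n(\{e_1,\dots,e_M\},\mathcal F_0)\ge c(\log M)/n$ under (A1)–(A3). Consequently,

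$$\Delta_n(H,\mathcal F_0)\ge c(\log M)/n\qquad\text{if }H\supset\{e_1,\dots,e_M\}. \tag{4}$$

The usual lower bounds place $f$ inside the family $\{f_\lambda\}$. We place it outside. We choose $f$ at random, with a small amplitude $a$, in a problem of dimension $d\asymp n\psi_n(H)$. Relative to the zero function, the oracle then gains a fixed fraction of $\|f\|^2$, while any estimator gains a fraction of order at most $a\sqrt{n/d}$.

Let $p=P^X(S)$ and $\nu=P^X(\cdot\mid S)$. Denote the scalar product and norm of $L_2(\nu)$ by $(\cdot,\cdot)$ and $\|\cdot\|_\nu$.

**Lemma 1.** *Assume (A1), (A2). Let $0<b<1$, let $d$ be an integer with $(4/b)^4\le d\le n$, and put $r=\sqrt{d/n}$. Let $u_\varepsilon:S\to\{-1,1\}$, $\varepsilon\in\{-1,1\}^d$, satisfy*

$$u_{-\varepsilon}=-u_\varepsilon\ \ \nu\text{-a.e.},\qquad|(u_\varepsilon,u_{\varepsilon'})|\le|\langle\varepsilon,\varepsilon'\rangle|/d. \tag{5}$$

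*Suppose that there are $\mu\in H$, vectors $h=h(\varepsilon)\in H-\mu$, and functions $g_1,\dots,g_M$ with $\int\exp(g_j^2)d\nu\le e$ such that, for uniform $\varepsilon$ and $g_h=\sum_jh_jg_j$,*

$$Q:=\mathbf E_\varepsilon\big[r(u_\varepsilon,g_h)-\|g_h\|_\nu^2\big]\ge br^2. \tag{6}$$

*Then $\Delta_n(H,\mathcal F_1)\ge c(b)r^2$. If all $|g_j|\le1$, then also $\Delta_n(H,\mathcal F_0)\ge c(b)r^2$.*

*Proof.* Since $Q\ge0$ and $\|u_\varepsilon\|_\nu=1$, the Cauchy–Schwarz inequality gives

$$\mathbf E_\varepsilon\|g_h\|_\nu^2\le r^2. \tag{7}$$

We first remove $g_\mu$, which may be unbounded. Let $q=g_\mu/\|g_\mu\|_\nu$, with $q=0$ if $\|g_\mu\|_\nu=0$. Put $t=4/b$ and

$$g_j'=\big(g_j-(g_j,q)q\big)I(|q|\le t).$$

Then $g'_\mu=0$ and $\|g_h'\|_\nu\le\|g_h\|_\nu$. Also $|g_j'|\le|g_j|+t$, since $\|g_j\|_\nu\le1$. As $\nu(|q|>t)\le t^{-2}$,

$$(u_\varepsilon,g'_h)\ge(u_\varepsilon,g_h)-\|g_h\|_\nu\big(|(u_\varepsilon,q)|+1/t\big).$$

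By (5), the operator $\mathbf E_\varepsilon\, u_\varepsilon\otimes u_\varepsilon$ has Hilbert–Schmidt norm at most $d^{-1/2}$. Hence $\mathbf E_\varepsilon(u_\varepsilon,q)^2\le d^{-1/2}$. In view of (7), the functions $g'_j$ satisfy (6) with $b$ replaced by $b-d^{-1/4}-1/t\ge b/2$.

Set $\kappa=\min\{2\sigma b,L/(1+t)\}$ and $a=\kappa r/2$. Take $f_j=\kappa g'_j$ and $f=au_\varepsilon$ on $S$, and let these functions vanish elsewhere. Clearly $f\in\mathcal F_0$. By convexity $f_j^2/L^2\le(g_j^2+t)/(1+t)$ on $S$. Thus $f_j\in\mathcal F_1$ by Jensen's inequality, and $f_j\in\mathcal F_0$ if $|g_j|\le1$. Expanding the square,

$$\mathbf E_\varepsilon\inf_{\lambda\in H}\|f_\lambda-f\|^2\le\mathbf E_\varepsilon\|f_{\mu+h}-f\|^2\le p\big(a^2-\kappa^2br^2/2\big)=pa^2(1-2b). \tag{8}$$

Let $\varepsilon'$ be a conditionally independent copy of $\varepsilon$ given $D_n$. The Bayes risk is attained by the posterior mean and equals $pa^2\big(1-\mathbf E(u_\varepsilon,u_{\varepsilon'})\big)$. The mutual information between $\varepsilon$ and $\varepsilon'$ is at most that between $\varepsilon$ and $D_n$. The latter is at most $\mathbf E_\varepsilon\mathcal K(P_f,P_0)\le na^2/(2\sigma^2)$, where $P_f$ is the law of $D_n$.

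For independent $\varepsilon,\varepsilon'$, the variable $(u_\varepsilon,u_{\varepsilon'})$ is symmetric by (5). Its Laplace transform at $s$ is therefore at most $\mathbf E\cosh(s\langle\varepsilon,\varepsilon'\rangle/d)\le e^{s^2/(2d)}$. Under the actual joint law, the Donsker–Varadhan inequality gives

$$\mathbf E(u_\varepsilon,u_{\varepsilon'})\le\inf_{s>0}\Big(\frac{na^2}{2\sigma^2s}+\frac s{2d}\Big)=\frac a{\sigma r}\le b.$$

So the Bayes risk is at least $pa^2(1-b)$. Subtracting (8) leaves $pa^2b=c(b)r^2$. ∎

The next lemma is a standard peeling argument.

**Lemma 2.** *Let $0\in U$, $d\ge1$ and $\gamma(U)>10d$. There are $\alpha\in(0,1]$ and a finite set $U_0\subset\alpha U$ with $\max_{v\in U_0}|v|^2\le d$ and $\mathbf E\max_{v\in U_0}\langle Z,v\rangle=d$.*

*Proof.* Put $W(x)=\sup\{\langle Z,v\rangle:v\in U,|v|\le x\}$. Suppose that $\mathbf EW(x)>x\sqrt d$ for some $x\ge\sqrt d$. Then some finite subset of $U\cap\{|v|\le x\}$ has expected maximum $w>x\sqrt d$, and it suffices to multiply this subset by $\alpha=d/w$.

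Otherwise put $x_k=2^{k+3}\sqrt d$, so that $\mathbf EW(x_k)\le x_k^2/8$ for $k\ge0$. Gaussian concentration and the inequality $y_+\le8e^{y/8}$ give $\mathbf E(W(x_k)-x_k^2/4)_+\le8e^{-x_k^2/128}$. Splitting $U$ into shells,

$$\gamma(U)\le\mathbf EW(x_0)+\sum_{k\ge1}\mathbf E\big(W(x_k)-x_k^2/4\big)_+\le8d+8\sum_{k\ge1}e^{-4^k/2}<10d,$$

a contradiction. ∎

**Theorem 1.** *Under (A1), (A2) there is a constant $C_1$ such that, for every $H$:*

*(i) if $\psi_n(H)\ge C_1(\log M)/n$, then $\Delta_n(H,\mathcal F_1)\ge c\,\psi_n(H)$;*

*(ii) if $\psi_n(H)\ge C_1(\log M)^{3/2}/n$, then $\Delta_n(H,\mathcal F_0)\ge c\,\psi_n(H)/\sqrt{\log M}$.*

The proof uses a random projection to the critical dimension, a device from the Dvoretzky–Milman theorem. It preserves the gain of the oracle and limits what an estimator can learn.

*Proof.* Let $s=1$ in case (i) and $s=\sqrt{\log(1600eM)}$ in case (ii). Put $d=\lfloor n\psi_n(H)/(11s)\rfloor\le n$ and $r=\sqrt{d/n}$. For $C_1$ large, $d\ge\max\{160^4,2\log(10M)\}$.

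We have $\Gamma_n(H)>10sd$. By (3) and Lemma 2, there are $\mu\in H$, a finite set $H_0\subset H-\mu$, and an $N\times M$ matrix $A$ with columns of norm at most $\sqrt n/s$, such that

$$\max_{h\in H_0}|Ah|^2\le d,\qquad\mathbf E\max_{h\in H_0}\langle Z,Ah\rangle=d.$$

Since $\nu$ has no atoms, there is a map $\varphi:S\to\mathbf R^d$ whose law under $\nu$ is standard Gaussian. Put $u_\varepsilon=\operatorname{sign}\langle\varepsilon,\varphi\rangle$. Then $(u_\varepsilon,u_{\varepsilon'})=\frac2\pi\arcsin(\langle\varepsilon,\varepsilon'\rangle/d)$, so (5) holds.

Let $\Xi$ be a $d\times N$ standard Gaussian matrix, and define

$$B=\Xi A/\sqrt{nd},\qquad g_j=\tfrac15\langle Be_j,\varphi\rangle,\qquad Z=\Xi^\top\varepsilon/\sqrt d.$$

Let $h(\varepsilon)$ maximize $\langle Z,Ah\rangle$ over $H_0$, with ties broken in a fixed order, and let $W$ be the maximum. For fixed $\varepsilon$, the vector $Z$ is standard Gaussian. Thus $\mathbf EW=d$, and $\mathbf EW^2\le d^2+d$ by the Gaussian Poincaré inequality. The matrix $(I-\varepsilon\varepsilon^\top/d)\Xi$ is independent of $Z$, so

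$$\mathbf E|\Xi Ah|^2=\mathbf EW^2+(d-1)\mathbf E|Ah|^2\le2d^2.$$

Now $(u_\varepsilon,g_h)=\frac15\sqrt{2/\pi}\,W/\sqrt{nd}$ and $\|g_h\|_\nu^2=|\Xi Ah|^2/(25nd)$. The quantity $Q$ in (6) therefore satisfies

$$\mathbf E_\Xi Q\ge\Big(\tfrac15\sqrt{2/\pi}-\tfrac2{25}\Big)r^2\ge r^2/13.$$

Always $Q\le r^2/4$. The event $\max_j|Be_j|>2/s$ has probability at most $M\,\mathbf P(\chi_d^2>4d)\le Me^{-d/2}\le1/10$. Hence some realization of $\Xi$ satisfies both $\max_j|Be_j|\le2/s$ and $Q\ge(1/13-1/40)r^2\ge r^2/20$.

For this realization, $sg_j$ is centered Gaussian under $\nu$ with variance at most $4/25$. Thus $\int\exp(s^2g_j^2)d\nu\le e$, and Lemma 1 proves (i).

In case (ii), $\nu(\max_j|g_j|>1)\le Me^{1-s^2}=1/1600$. Replace all the $g_j$ by zero on this set. This does not increase $\|g_h\|_\nu$, and by (7) it decreases $Q$ by at most $r^2/40$. Apply Lemma 1 with $b=1/40$. ∎

If $H$ does not depend on how the dictionary is numbered, bounded functions suffice.

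**Theorem 2.** *Under (A1), (A2) there is a constant $C_2$ such that, for every permutation invariant $H$ with $\psi_n^{\rm sym}(H)\ge C_2(\log M)/n$,*

$$\Delta_n(H,\mathcal F_0)\ge c\,\psi_n^{\rm sym}(H).$$

*Proof.* Write $\psi=\psi_n^{\rm sym}(H)$, $d=\lfloor n\psi/64\rfloor$ and $r=\sqrt{d/n}$. For $C_2$ large, $d$ exceeds $\log M$ and any prescribed absolute constant, and $M\ge16$ by (2).

Choose $\mu\in H$ with $\inf_m\rho(\mu-m\mathbf 1)\ge\psi/2$, and let $m$ be the median of its coordinates. We have $\rho(v)\le\rho(v_+)+\rho(v_-)$, and the problem is unchanged when $H$ is replaced by $-H$. So we may assume that $\mu_1\ge\dots\ge\mu_M$ and

$$\sum_{j\le M/2}\sqrt{\ell_j/n}\,\min\big\{\mu_j-m,\sqrt{\ell_j/n}\big\}\ge\psi/4.$$

The terms decrease in $j$, so the first $J=\lfloor M/16\rfloor$ of them sum to at least $\psi/64\ge r^2$. Hence there are $s_1,\dots,s_J$ with

$$0\le s_j\le\min\big\{\mu_j-m,\sqrt{\ell_j/n}\big\},\qquad\sum_js_j^2\le\sum_js_j\sqrt{\ell_j/n}=r^2. \tag{9}$$

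Choose disjoint sets $I_1,\dots,I_J$ of indices greater than $M/2$, of sizes $M_j=\lfloor\sqrt{M/j}\rfloor\ge4$. This is possible since $\sum_jM_j\le2\sqrt{MJ}\le M/2$. Note that $\log M_j\le\ell_j\le4\log M_j$.

Partition $S$ into sets $S_1,\dots,S_d$ of $\nu$-measure $1/d$, and put $u_\varepsilon=\varepsilon_k$ on $S_k$. Then (5) holds. Let $\chi_{ki}$ be independent random signs and let $0<\beta\le1$. For $i\in I_j$ with $s_j>0$ define

$$g_i=\frac{\beta s_j\chi_{ki}}{\mu_j-\mu_i}\quad\text{on }S_k.$$

All other $g_i$ are zero. Since $\mu_i\le m$ for $i\in I_j$, we have $|g_i|\le1$.

Put $Z_i=d^{-1/2}\sum_k\varepsilon_k\chi_{ki}$ and $\zeta_j=\max\{0,\max_{i\in I_j}Z_i\}$. We claim that, with absolute constants,

$$\mathbf E\zeta_j\ge c\sqrt{\ell_j},\qquad\mathbf E\zeta_j^2\le C\ell_j. \tag{10}$$

The second bound is the sub-Gaussian maximal inequality. For the first, split the $d$ signs into $l=\lceil(\log M_j)/3\rceil\le d$ blocks of size at least $d/(2l)$. By the Paley–Zygmund inequality, a block sum is at least half the square root of its size with probability at least $3/32>e^{-3}$. Thus $\mathbf P(Z_i\ge\sqrt{l/8})\ge e^{-3l}\ge e^{-3}/M_j$. The $Z_i$ are independent, and (10) follows.

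For each $j$ with $\zeta_j>0$, let $i(j)$ be the first maximizer of $Z_i$ in $I_j$, and exchange the coordinates $j$ and $i(j)$ of $\mu$. The resulting vector $\mu+h(\varepsilon)$ belongs to $H$. On $S_k$ we have $g_h=\beta\sum_{j:\zeta_j>0}s_j\chi_{k,i(j)}$. Hence

$$(u_\varepsilon,g_h)=\beta W,\qquad W=d^{-1/2}\sum_js_j\zeta_j.$$

By (9), (10) and Minkowski's inequality, $\mathbf EW\ge cr$ and $\mathbf EW^2\le Cr^2$.

Given $\varepsilon$ and all the $Z_i$, the columns of $(\chi_{ki})$ remain independent. By exchangeability, $\varepsilon_k\chi_{ki}$ has conditional mean $Z_i/\sqrt d$, and its conditional variance is at most one. Therefore

$$\mathbf E\|g_h\|_\nu^2\le\beta^2\Big(\mathbf EW^2+\sum_js_j^2\Big)\le C\beta^2r^2.$$

So $\mathbf E_\chi Q\ge(c\beta-C\beta^2)r^2$. For a small absolute $\beta$, some realization of $\chi$ satisfies (6) with an absolute $b>0$. Lemma 1 completes the proof. ∎

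## 3 Attaining the lower bounds

We now construct an aggregate that matches Theorems 1 and 2. The family $\{f_\lambda:\lambda\in H\}$ may be nonconvex and unbounded, so we avoid comparing empirical and population norms.

Nonconvexity is handled by the $Q$-aggregation criterion of Dai, Rigollet and Zhang (2012). Inequality (13) below extends a bound in Bellec (2018) to infinite sets. Unboundedness is handled by a leave-one-out argument in which the new point receives the label zero. For linear classes this idea goes back to the Vovk–Azoury–Warmuth forecaster and to Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2021).

Let $N=n+1$. Given points $X_1,\dots,X_N$, put $A=(f_j(X_i))_{i\le N,j\le M}$. Let $\Phi$ be the supremum of all affine functions on $\mathbf R^N$ that do not exceed $|v|^2$ at any $v\in AH$. It is a closed proper convex function. Define

$$T(w)=\arg\min_{u\in\mathbf R^N}\Big\{\tfrac12|u|^2+\tfrac12\Phi(u)-2\langle w,u\rangle\Big\}. \tag{11}$$

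This is a proximal map evaluated at $2w$, so it is Lipschitz and monotone. In particular, its coordinate $T_i(w)$ is nondecreasing in $w_i$. Measurability in $A$ follows on replacing $H$ by a countable dense subset, which leaves $\Phi$ unchanged.

Let $[y]_L$ be the projection of $y$ onto $[-L,L]$, and let $\omega_i$ be auxiliary independent standard Gaussian variables. To predict at $x$, take $X_N=x$ and set

$$\tilde f_n(x)=\mathbf E_\omega\big[T_N(Y_1+L\omega_1,\dots,Y_n+L\omega_n,0)\big]_L.$$

**Lemma 3.** *Let $\varphi:\mathbf R\to\mathbf R$ be nondecreasing and Lipschitz, let $\eta\sim\mathcal N(0,\tau^2)$, and let $|\theta|\le\tau$. Then*

$$\mathbf E|\varphi(\theta+\eta)-\varphi(0)|\le(4/\tau)\,\mathbf E\,\eta\varphi(\theta+\eta).$$

*Proof.* The left side equals $\int\varphi'(y)q(y)dy$, where $q(y)=\mathbf P(\theta+\eta>y)$ for $y>0$ and $q(y)=\mathbf P(\theta+\eta<y)$ for $y<0$. The Gaussian Mills ratio is decreasing and is less than $4$ at $-1$. Hence $q(y)$ is at most $4\tau$ times the density of $\theta+\eta$ at $y$. It remains to use Stein's identity $\tau^2\mathbf E\varphi'(\theta+\eta)=\mathbf E\eta\varphi(\theta+\eta)$. ∎

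**Theorem 3.** *Assume (A1) and put $\tau^2=\sigma^2+L^2$. For any $P^X$, any dictionary, any $H$, any $f\in\mathcal F_0$ and any $\mu\in H$,*

$$R(\tilde f_n,f)\le\|f_\mu-f\|^2+\frac{648\tau^2}{N}\,\mathbf E\,\gamma\Big(\frac{A(H-\mu)}{36\tau}\Big), \tag{12}$$

*where $X_1,\dots,X_N$ are i.i.d. If (A3) also holds, then $\Delta_n(H,\mathcal F_1)\le C\psi_n(H)$.*

*Proof.* Add an independent observation $(X_N,Y_N)$. Put $\theta_i=f(X_i)$, $w_i=Y_i+L\omega_i$ and $\eta=w-\theta$. Then $\eta\sim\mathcal N(0,\tau^2I)$ is independent of the design. Write $u=T(w)$ and $t=A\mu$, and let $w^{(i)}$ be $w$ with its $i$th coordinate replaced by zero. By Jensen's inequality and exchangeability,

$$N\,R(\tilde f_n,f)\le\sum_i\mathbf E\big([T_i(w^{(i)})]_L-\theta_i\big)^2\le\mathbf E|u-\theta|^2+4L\sum_i\mathbf E|T_i(w)-T_i(w^{(i)})|.$$

Apply Lemma 3 conditionally on everything except $\eta_i$. Since $L\le\tau$ and $\eta$ is centered given $t$,

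$$N\,R(\tilde f_n,f)\le\mathbf E\big[|u-\theta|^2+16\langle\eta,u-t\rangle\big].$$

Put $V=\Phi(u)-2\langle u,t\rangle+|t|^2$. The criterion (11) is $1$-strongly convex, so its value at $t$ exceeds its minimum by at least $|t-u|^2/2$. Using $\Phi(t)\le|t|^2$ and rearranging, we get

$$|u-\theta|^2\le|t-\theta|^2+2\langle\eta,u-t\rangle-V/2. \tag{13}$$

Let $G=\sup_{v\in AH}\{18\langle\eta,v-t\rangle-|v-t|^2/2\}$. The affine function

$$v\mapsto36\langle\eta,v-t\rangle-2G+2\langle v,t\rangle-|t|^2$$

is at most $|v|^2$ on $AH$. Its value at $u$ is therefore at most $\Phi(u)$, which means that $18\langle\eta,u-t\rangle-V/2\le G$. Thus $N\,R(\tilde f_n,f)\le\mathbf E|t-\theta|^2+\mathbf EG$. Rescaling $v-t$ by $36\tau$ gives (12).

If all $f_j\in\mathcal F_1$, then

$$\mathbf E\max_j|Ae_j|^2\le L^2\log\sum_j\mathbf E\exp(|Ae_j|^2/L^2)\le L^2(\log M+N)\le(c_0+2)L^2n.$$

By (3), the value of $\gamma$ in (12) is at most $\Gamma_n(H)\max\{1,\max_j|Ae_j|/(36\tau\sqrt n)\}$. The remainder in (12) is thus at most $C\Gamma_n(H)/n$. Since also $R(\tilde f_n,f)\le4L^2$, the last assertion follows. ∎

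We combine Theorems 1 and 3, using (4) when $\psi_n(H)$ is below the thresholds of Theorem 1.

**Corollary 1.** *Assume (A1)–(A3). For every $H\subset\mathbf R^M$ containing $e_1,\dots,e_M$,*

$$\Delta_n(H,\mathcal F_1)\asymp\psi_n(H),\qquad\frac{c\,\psi_n(H)}{\sqrt{\log M}}\le\Delta_n(H,\mathcal F_0)\le C\psi_n(H).$$

*The first relation also holds for every $H$ with $\psi_n(H)\ge C_1(\log M)/n$.*

To obtain the closed form we use Maurey's random sparsification, with a separate sampling probability for each rank. For the simplex, Maurey's argument was used by Nemirovski (2000) and Tsybakov (2003), and was applied to local Gaussian widths by Bellec (2019).

**Theorem 4.** *For every $H$ we have $\psi_n(H)\le20\,\psi_n^{\rm sym}(H)+6/n$.*

*Proof.* Put $D=1+4n\sup_{\lambda\in H}\inf_m\rho(\lambda-m\mathbf 1)$. It suffices to prove $\gamma(A(H-\mu))\le5D+1$ for $A,\mu$ as in Definition 1. If $D\ge M/2$, this follows from (3). Assume that $q=D/M<1/2$.

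By (2), each $h\in H-\mu$ has the form $m\mathbf 1+v$ with $n\rho(v)\le D$. Put $p_j=\min\{1,v_j^*\sqrt{n/\ell_j}\}$. The sequence $p_j\ell_j$ is nonincreasing with sum $n\rho(v)\le D$. Hence $p_j\le D/j$.

Form a random set $I$ by including the coordinate of rank $j$ with probability $p_j$, independently over $j$. Obtain $y$ from $v$ by dividing the selected coordinates by their probabilities and setting the others to zero. Then

$$\mathbf E_Iy=v,\qquad\mathbf E_I\operatorname{card}I\le D,\qquad\mathbf E_I|A(y-v)|^2\le n\sum_{j:\,0<p_j<1}(v_j^*)^2/p_j\le D.$$

Let $\Pi_I$ be the orthogonal projector onto the span of $A\mathbf 1$ and the $Ae_i$, $i\in I$. This span contains $A(m\mathbf 1+y)$, so

$$\langle Z,Ah\rangle-|Ah|^2\le D+\tfrac14\mathbf E_I|\Pi_IZ|^2.$$

Let $\pi$ be the law of a set containing each index independently with probability $q$. It does not depend on $h$. Since $p_j/q\le M/j$, the divergence of the law of $I$ from $\pi$ is at most

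$$\sum_jp_j\log(M/j)-M\log(1-q)\le3D.$$

Apply the Donsker–Varadhan inequality to $F(I)=|\Pi_IZ|^2/4-\operatorname{card}I-1$. Simultaneously for all $h$, it gives

$$\langle Z,Ah\rangle-|Ah|^2\le5D+1+\log\mathbf E_\pi e^{F(I)}.$$

The last term has nonpositive expectation over $Z$, because $\mathbf E\exp(|\Pi_IZ|^2/4)\le2^{(\operatorname{card}I+1)/2}$. ∎

If $e_1\in H$, then $\psi_n^{\rm sym}(H)\ge1/(2n)$, which absorbs the term $6/n$. Theorems 2–4 and (4) now yield the following.

**Corollary 2.** *Assume (A1)–(A3). Let $H$ be permutation invariant, and suppose that $e_1\in H$ or $\psi_n^{\rm sym}(H)\ge C_2(\log M)/n$. Then*

$$\Delta_n(H,\mathcal F_0)\asymp\Delta_n(H,\mathcal F_1)\asymp\psi_n(H)\asymp\psi_n^{\rm sym}(H).$$

If $H$ is stable under setting coordinates to zero, the shift $m$ can be omitted. Indeed, keeping the $\lfloor M/2\rfloor$ largest coordinates of $\lambda$ in absolute value gives a vector $\lambda'$ with $\rho(\lambda')\ge\rho(\lambda)/3$. For this vector $\rho(m\mathbf 1)\le2\rho(\lambda'-m\mathbf 1)$, so $\rho(\lambda')\le6\rho(\lambda'-m\mathbf 1)$ by (2).

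Here are some examples, with all rates capped at one.

- The unit vectors give $(\log M)/n$, the $k$-sparse vectors give $k\ell_k/n$, and $\mathbf R^M$ gives $M/n$.
- On the simplex, $\rho\le2k\ell_k/n+\sqrt{\ell_k/n}$ for every $k$, while $k$ weights equal to $1/k$ give $\rho\ge\min\{k\ell_k/n,\sqrt{\ell_k/n}\}$. Balancing the two terms and using (2) recovers the convex rate of Tsybakov (2003).
- For the weak $\ell_1$-ball $\{\lambda:\lambda_j^*\le1/j\text{ for all }j\}$ and $M\ge4\sqrt n$, the dominant part of $\rho$ is $n^{-1/2}\sum_{j>\sqrt n}\sqrt{\ell_j}/j$. The rate is $n^{-1/2}\log^{3/2}(M/\sqrt n)$, a full logarithm above the convex rate.

Finally, we show that the first relation of Corollary 1 fails in general if $\mathcal F_1$ is replaced by $\mathcal F_0$.

**Theorem 5.** *Assume (A1). For all large integers $k$ and $n=M=k^2$, there is a set $H\supset\{e_1,\dots,e_M\}$ with*

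$$\Delta_n(H,\mathcal F_0)\le C\psi_n(H)/\sqrt{\log M}.$$

*Proof.* We use a standard fact about Gaussian polytopes: there is an $M\times k$ matrix $G$ with rows of norm at most $\sqrt k$ such that

$$|Gy|_\infty\ge\tfrac15\sqrt{\log M}\,|y|\qquad\text{for all }y. \tag{14}$$

To see this, take one half of a standard Gaussian matrix. The row bound fails with probability at most $Me^{-k/2}$. For a fixed unit vector $y$ and large $M$, we have $\mathbf P(|Gy|_\infty\le\frac14\sqrt{\log M})\le\exp(-M^{3/4})$. A union bound over a $1/k$-net of the sphere, of size at most $(3k)^k$, gives (14).

Let $E=\ker G^\top$, and let $z_1,\dots,z_{2^k}$ be the points of $\{\pm k^{-1/2}\}^k$. Choose $w_i\in E^\perp$ with $G^\top w_i=z_i$. Choose unit vectors $v_i\in E$ such that any $M-k$ of them form a basis of $E$. For a large $K\ge2$, let $H$ consist of $e_1,\dots,e_M$ and the points $\lambda_i=w_i+K^iv_i$.

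The matrix $\frac14\sqrt k\,G^\top$ is admissible in Definition 1 and maps the $\lambda_i$ onto $\{\pm\frac14\}^k$. Hence $\Gamma_n(H)\ge ck$ and $\psi_n(H)\ge c/\sqrt n$. By (12), it remains to prove

$$\gamma(A(H-\mu))\le C\sqrt{n/\log M} \tag{15}$$

for every $\mu\in H$ and every $(n+1)\times M$ matrix $A$ with entries in $[-1,1]$.

Let $a$ be the operator norm of $A$ on $E$. There are finitely many bases among the $v_i$. So there is $\delta>0$, independent of $A$ and $K$, such that fewer than $M-k$ indices satisfy $|Av_i|<\delta a$. We split $H$ into three parts. The left side of (15) is at most the sum of $\gamma(U\cup\{0\})$ over the corresponding parts $U$ of $A(H-\mu)$.

The first part consists of the $e_j$ and the $\lambda_i$ with $|Av_i|<\delta a$. By (3), it contributes at most $\frac12\log(2M+1)$.

The second part consists of the other $\lambda_i$ with $aK^i\le1$. If it is nonempty, then $a\le1$. The $l$th row of $A$ is then $Gy_l+x_l$ with $x_l\in E$ and $|x_l|\le1$. By (14), $|y_l|\le10/\sqrt{\log M}$. Moreover $(Aw_i)_l=\langle y_l,z_i\rangle$, and the numbers $aK^i$ in this part sum to at most $2$. Comparing each vector of $U$ with the shortest one bounds the contribution by

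$$\tfrac14+\mathbf E\max_i\langle Z,A\lambda_i\rangle\le\tfrac14+2+\mathbf E\Big|\sum_lZ_ly_l\Big|\le C\sqrt{n/\log M},$$

where the maximum is over this part.

In the third part, $aK^i>1$ and $|Av_i|\ge\delta a$. Any two of its points satisfy

$$|A(\lambda_i-\lambda_{i'})|\ge\delta K-1-2\sqrt{(n+1)M}\,\max_l|w_l|$$

once $\delta K\ge1$. For $K$ large, uniformly in $A$ and $\mu$, all but at most one of the corresponding vectors $v\in U$ therefore satisfy $e^{-|v|^2/2}\le2^{-k}$. Since $\mathbf E(\langle Z,v\rangle-|v|^2)_+\le e^{-|v|^2/2}$, this part contributes at most $2$. This proves (15). ∎
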